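\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sH}{\mathbb{H}}
\newcommand{\loss}{\mathcal{E}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{A Short Convergence Proof for Noise-Aware Drift Estimation\\
in Stochastic Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The drift of a stochastic differential equation can be learned from
independent trajectories by minimizing a noise-weighted likelihood loss.
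The convergence theorem of Guo, Cialenco and Zhong asserts that, over a
finite-dimensional compact convex class containing the true drift, the
minimizer is consistent and asymptotically normal. We derive both conclusions
from one inequality, obtained by completing a square and evaluated at two
points. The proof needs no uniform law of large numbers, no general theorem on
estimators, no optimality equation and no inverse of a random matrix. It gives
almost sure consistency for every drift in the class. The stated normal limit
holds exactly when the drift is an interior point, a condition that the
original proof uses tacitly. At the remaining points, the same inequality
gives the correct limit.
\end{abstract}

\section{Introduction}\label{sec:intro}
Stochastic differential equations (SDEs) describe particles, populations and
prices whose motion combines a systematic force with random forcing. The
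systems studied here obey
\[
\mathrm{d}x_t=f(x_t)\dif t+\sigma(x_t)\dif w_t,\qquad x_t,w_t\in\R^D,
\]
with a drift $f$ to be learned and a noise covariance
$\Sigma=\sigma\sigma^\intercal$ that may be non-diagonal and state dependent.

\citet{GCZ} estimate $f$ from $M$ independent trajectories by minimizing a
negative log-likelihood over a class $\sH$. Their Theorem~1 states that the
estimator is consistent and asymptotically normal. Consistency is derived from
a uniform law of large numbers and a general theorem on roots of estimating
equations. Normality is a second argument, which sets the gradient of the loss
to zero, inverts the empirical information matrix, and passes to the limit by
a lemma on continuity of inversion.

In this note, one inequality replaces both arguments. In an orthonormal basis,
the loss at a displacement $v$ from $f$ is, up to constants, the squared
distance from $v$ to a sample mean $\xi_M$, with an error of at most
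$\varepsilon_M\norm{v}^2$, where $\varepsilon_M\to0$. The estimation error
$e_M$ therefore satisfies
\[
\norm{e_M-\xi_M}^2\le\norm{v-\xi_M}^2
+\varepsilon_M\big(\norm{e_M}^2+\norm{v}^2\big)
\]
for every admissible $v$. Taking $v=0$ proves consistency, and taking
$v=\xi_M$ proves normality.

The original statement needs one correction. It allows $f$ to lie on the
boundary of $\sH$, where the asserted normal limit is false. We prove that
limit in every case in which it is true, and determine the limit in all other
cases.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:framework}
defines the estimator and states the results. Section~\ref{sec:examples} works
out an explicit case, including a boundary counterexample, and
Section~\ref{sec:conclusion} concludes. The proofs are in
Appendix~\ref{app:framework}.

\subsection{Related Works}
Likelihood inference for diffusions is classical \citep{LS,Kutoyants}. For
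many independent paths on a fixed time interval, consistency and normality
were obtained in mixed-effects models by \citet{DGS} and \citet{GSD}; the
latter explicitly assume an interior parameter. For general convex losses,
\citet{HP} obtain both conclusions together from two lemmas, on uniform
convergence of convex functions and on nearness of their minimizers.
\citet{Brunel} treats convex losses under convex constraints.

For a quadratic loss, the shortest earlier route known to us starts from the
normal equations
\[
B_Me_M=\xi_M,
\]
where $B_M$ is the empirical information matrix. A concise deterministic
treatment for ordinary least squares is \citet[Theorem~2.1]{KBBC}. These
equations, however, describe the unconstrained minimizer. To reach the theorem
for a compact class, one must solve them, control the solution, and identify
it with the constrained estimator. A further argument is then needed for
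consistency on the boundary, where that identification fails. The usual one is
the ``basic inequality'' of least squares, which compares the loss at the
estimator and at the truth; see \citet[Section~6]{Ziemann}. In our proof this
kind of comparison does all the work, and the unconstrained minimizer never
appears.

The device itself is not new. Normalizing the limiting quadratic, completing
the square, and comparing first with the truth and then with a sample mean is
the scheme of \citet[Section~VII.1]{Pollard}; see also
\citet[Theorem~5.23]{Vaart}. Those results take consistency as a hypothesis
and control a local remainder by empirical process conditions. Our
simplification rests on the fact that here the remainder is bounded globally
by one matrix norm. No localization is needed, and the first comparison proves
consistency itself. The description of boundary limits through tangent cones
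is also classical \citep{Chernoff,Geyer}. None of these results is invoked in
our proofs.

\section{Model Equation}\label{sec:model}
Fix $T>0$ and let $w$ be a standard Brownian motion in $\R^D$. As in
\citet{GCZ}, the state is the strong solution of
\begin{equation}\label{eq:model}
\mathrm{d}x_t=f(x_t)\dif t+\sigma(x_t)\dif w_t,\qquad 0\le t\le T.
\end{equation}
Here $f$ and $\sigma$ are Lipschitz, each $\sigma(x)$ is symmetric positive
definite (SPD), and $x_0$ is square integrable and independent of $w$. The
data $x^1,x^2,\dots$ are independent copies of $x$, driven by
$w^1,w^2,\dots$. Since $\sigma$ is invertible, each path determines its
driving noise, so the pairs $(x^m,w^m)$ are i.i.d.

For a function $g$ of the state, write $g_t=g(x_t)$ and $g^m_t=g(x^m_t)$. Let
$\rho(A)=\frac1T\,\E\int_0^T\mathbf 1_A(x_t)\dif t$ be the occupation measure.
The symbol $\norm{\cdot}$ denotes the Euclidean norm of a vector or the
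operator norm of a matrix, and $\norm{\cdot}_{\mathrm F}$ is the Frobenius
norm.

\section{Learning Framework}\label{sec:framework}
\subsection{Estimation of the Drift Term}
Let $\sH$ be a compact convex class of vector fields in $L^2(\rho)$ whose span
has a finite basis $\psi_1,\dots,\psi_n$. Put
$\Psi=[\psi_1\ \cdots\ \psi_n]:\R^D\to\R^{D\times n}$ and
\[
B=\E\int_0^T\Psi_t^\intercal\Sigma_t^{-1}\Psi_t\dif t .
\]
We assume that $B$ is finite, that is,
\begin{equation}\label{eq:finite}
\E\int_0^T\norm{\sigma_t^{-1}\Psi_t}_{\mathrm F}^2\dif t<\infty .
\end{equation}
This is equivalent to the first of the three integrability conditions in
\citet[Appendix~A.3]{GCZ}. The matrix $B$ is SPD, because
$v^\intercal Bv=T\int\norm{\sigma^{-1}\Psi v}^2\dif\rho$ vanishes only if
$\Psi v=0$ in $L^2(\rho)$, that is, only if $v=0$.

The estimator $\hat f_M$ is any measurable choice of a minimizer over $\sH$ of
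\begin{equation}\label{eq:loss}
\loss_M(g)=\frac1{2M}\sum_{m=1}^M\Big(
\int_0^T\inp{g_t^m,(\Sigma_t^m)^{-1}g_t^m}\dif t
-2\int_0^T\inp{g_t^m,(\Sigma_t^m)^{-1}\dif x_t^m}\Big).
\end{equation}
When $f\in\sH$, the integrals exist by \eqref{eq:finite} and the
Cauchy--Schwarz inequality. The stochastic integrals are defined on the basis
and extended linearly. Thus $\loss_M$ is a polynomial of degree at most two in
the coefficients of $g$, and it attains its minimum on $\sH$.

\subsection{Convergence Theorem}
Write $f=\Psi\alpha_f$ and $\hat f_M=\Psi\hat\alpha_M$. As in \citet{GCZ}, a
limit law with an $n\times n$ covariance refers to these coefficients. The
interior of $\sH$ is taken within its span.

\begin{theorem}\label{thm:main}
In the setting above, let $f\in\sH$. As $M\to\infty$:
\begin{enumerate}
\item[(i)] $\hat\alpha_M\to\alpha_f$ almost surely. In particular,
$\hat f_M\xrightarrow{P}f$ in any norm on the span of $\sH$.
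\item[(ii)] $\sqrt M(\hat\alpha_M-\alpha_f)\xrightarrow{D}\normal(0,B^{-1})$
if and only if $f$ is an interior point of $\sH$.
\end{enumerate}
\end{theorem}

The whole proof is in Appendix~\ref{app:main}. For interior $f$,
multiplication by $\Psi(x)$ gives the pointwise form
$\sqrt M(\hat f_M(x)-f(x))\xrightarrow{D}
\normal(0,\Psi(x)B^{-1}\Psi(x)^\intercal)$.

The proofs of (i) and of the ``if'' part of (ii) use neither convexity nor
compactness. They only require that, almost surely, $\hat f_M$ be a minimizer
for all large $M$. They therefore also cover the reading of the original
theorem in which $\sH$ is the entire span, where every $f$ is interior.

The next statement supplies the limit on the boundary. It is not needed for
Theorem~\ref{thm:main}, and is proved in Appendix~\ref{app:boundary}.

\begin{proposition}\label{prop:boundary}
Let $f\in\sH$, let $C$ be the closure of
$\{s(\alpha-\alpha_f):s>0,\ \Psi\alpha\in\sH\}$, and let
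$G\sim\normal(0,B^{-1})$. Then
\[
\sqrt M(\hat\alpha_M-\alpha_f)\xrightarrow{D}
\argmin_{c\in C}\,(c-G)^\intercal B\,(c-G).
\]
\end{proposition}

\section{Examples}\label{sec:examples}
\subsection{Example: Constant Drift}
Take $D=n=T=1$, $\sigma=1$, $x_0=0$ and $\psi_1=1$, and let $\sH$ consist of
the constants in $[0,1]$. Then $B=1$. With $\xi_M=\frac1M\sum_m w_1^m$, we have
\[
2\loss_M(f+v)-2\loss_M(f)=(v-\xi_M)^2-\xi_M^2 ,
\]
so $\hat f_M$ is the point of $[0,1]$ nearest to $f+\xi_M$. If $0<f<1$, then
almost surely $\hat f_M-f=\xi_M$ for all large $M$, and $\sqrt M\xi_M$ is
standard normal. The general proof is this computation with one error term.

\subsection{Example: Drift on the Boundary}
In the same model, let $f=0$. Every hypothesis written in
\citet[Theorem~1]{GCZ} holds. However,
$\hat f_M=\min\{1,\max\{0,\xi_M\}\}$, so
$\sqrt M(\hat f_M-f)\xrightarrow{D}\max\{0,G\}$ with $G$ standard normal. This
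limit is not Gaussian. The step of the original proof that fails is the
vanishing of the gradient at $\hat f_M$: here the gradient is nonzero whenever
$\xi_M<0$, which has probability $1/2$ for every $M$.

\section{Conclusion}\label{sec:conclusion}
Up to a small quadratic error, minimizing the noise-aware loss means finding
the admissible point nearest to a sample mean. Consistency, normality in the
interior and the boundary limit all follow from this comparison and the
classical limit theorems for averages. As in the original theorem, the
covariance $\Sigma$ is known, the paths are observed continuously, and the
dimension $n$ is fixed.

\appendix
\section{Learning Framework}\label{app:framework}
\subsection{Proof of the Theorem}\label{app:main}
We use the following textbook facts \citep{LS,Vaart}.
\begin{itemize}
\item \emph{It\^o isometry.} If $H$ is a progressively measurable
$\R^{D\times n}$-valued process with
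$\E\int_0^T\norm{H_t}_{\mathrm F}^2\dif t<\infty$, then
$\int_0^TH_t^\intercal\dif w_t$ has mean zero and covariance
$\E\int_0^TH_t^\intercal H_t\dif t$.
\item \emph{Strong law and central limit theorem.} The average $\bar Y_M$ of
$M$ i.i.d.\ integrable vectors tends almost surely to their mean $\mu$. If
they have a finite covariance $V$, then
$\sqrt M(\bar Y_M-\mu)\xrightarrow{D}\normal(0,V)$.
\item \emph{Slutsky's lemma.} If $z_M\xrightarrow{D}z$ and
$r_M\xrightarrow{P}0$, then $r_Mz_M\xrightarrow{P}0$ for scalar $r_M$, and
$z_M+r_M\xrightarrow{D}z$ for vector $r_M$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Replacing $\Psi$ by $\Psi B^{-1/2}$ multiplies all coefficient vectors by
$B^{1/2}$, so we may assume that $B=I$. Put
$K=\{v\in\R^n:f+\Psi v\in\sH\}$ and $e_M=\hat\alpha_M-\alpha_f\in K$, and
define
\[
\xi_M=\frac1M\sum_{m=1}^M\int_0^T
\big((\sigma^m_t)^{-1}\Psi^m_t\big)^\intercal\dif w^m_t,\qquad
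B_M=\frac1M\sum_{m=1}^M\int_0^T
(\Psi^m_t)^\intercal(\Sigma^m_t)^{-1}\Psi^m_t\dif t .
\]
Both are i.i.d.\ averages. The terms of $B_M$ have mean $I$, and by the It\^o
isometry those of $\xi_M$ have mean $0$ and covariance $I$. Hence
\begin{equation}\label{eq:limits}
\varepsilon_M:=\norm{B_M-I}\to0\ \text{ a.s.},\qquad
\xi_M\to0\ \text{ a.s.},\qquad
\sqrt M\,\xi_M\xrightarrow{D}\normal(0,I).
\end{equation}
Substituting \eqref{eq:model} into \eqref{eq:loss} gives, for all $v\in\R^n$
simultaneously,
\begin{align*}
2\loss_M(f+\Psi v)-2\loss_M(f)
&=v^\intercal B_Mv-2\inp{v,\xi_M}\\
&=\norm{v-\xi_M}^2-\norm{\xi_M}^2+v^\intercal(B_M-I)v .
\end{align*}
Since $e_M$ minimizes this expression over $K$,
\begin{equation}\label{eq:key}
\norm{e_M-\xi_M}^2\le\norm{v-\xi_M}^2
+\varepsilon_M\big(\norm{e_M}^2+\norm{v}^2\big)
\qquad\text{for all }v\in K.
\end{equation}

(i) Taking $v=0$ in \eqref{eq:key} gives
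$(1-\varepsilon_M)\norm{e_M}^2\le2\inp{e_M,\xi_M}$, so
\begin{equation}\label{eq:rate}
\norm{e_M}\le4\norm{\xi_M}\qquad\text{whenever }\varepsilon_M\le\tfrac12 .
\end{equation}
By \eqref{eq:limits}, $e_M\to0$ almost surely.

(ii) Suppose that $0$ is interior to $K$. By \eqref{eq:limits}, with
probability tending to one, $\xi_M\in K$ and $\varepsilon_M\le\frac12$. On this
event, taking $v=\xi_M$ in \eqref{eq:key} and using \eqref{eq:rate} gives
\[
\norm{\sqrt M\,e_M-\sqrt M\,\xi_M}
\le\sqrt{17\,\varepsilon_M}\;\norm{\sqrt M\,\xi_M}.
\]
By \eqref{eq:limits} and Slutsky's lemma, the right side tends to zero in
probability, and $\sqrt M\,e_M\xrightarrow{D}\normal(0,I)$.

Conversely, if $0$ is not interior to the convex set $K$, a supporting
hyperplane gives a unit vector $a$ with $\inp{a,v}\le0$ on $K$. Then
$\mathbb P(\inp{a,\sqrt M\,e_M}\le0)=1$ for every $M$, whereas convergence to
$\normal(0,I)$ would make this probability tend to $\frac12$.
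\end{proof}

\subsection{Proof of the Proposition}\label{app:boundary}
Recall that the nearest-point map $\Pi_S$ of a nonempty closed convex set
$S\subset\R^n$ is continuous and satisfies $\inp{y-\Pi_Sz,z-\Pi_Sz}\le0$ for
$y\in S$. Expanding $\norm{y-z}^2$ about $\Pi_Sz$ then gives
\begin{equation}\label{eq:proj}
\norm{y-\Pi_Sz}^2\le\norm{y-z}^2-\dist(z,S)^2,\qquad y\in S,\ z\in\R^n .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:boundary}]
Keep the normalization and notation of Appendix~\ref{app:main}, and put
$z_M=\sqrt M\,\xi_M$. The claim becomes $\sqrt M\,e_M\xrightarrow{D}\Pi_CG$
with $G\sim\normal(0,I)$. Since $K$ is convex and contains $0$, the convex sets
$\sqrt M K$ increase with $M$, and $C$ is the closure of their union.

By \eqref{eq:proj} with $S=K$ and $y=0$, we have
$\norm{\Pi_K\xi_M}\le\norm{\xi_M}$. When $\varepsilon_M\le\frac12$, taking
$v=\Pi_K\xi_M$ in \eqref{eq:key}, using \eqref{eq:rate} and multiplying by $M$
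therefore gives
\[
\norm{\sqrt M\,e_M-z_M}^2\le\dist(z_M,\sqrt MK)^2
+17\,\varepsilon_M\norm{z_M}^2 .
\]
Put $h_M(z)=\dist(z,\sqrt MK)^2-\dist(z,C)^2$. On the same event,
\eqref{eq:proj} with $S=C$ and $y=\sqrt M\,e_M$ yields
\[
\norm{\sqrt M\,e_M-\Pi_Cz_M}^2\le h_M(z_M)+17\,\varepsilon_M\norm{z_M}^2 .
\]
The continuous functions $h_M$ decrease pointwise to zero, hence uniformly on
compact sets by Dini's theorem. By \eqref{eq:limits}, $(z_M)$ is tight and
$\varepsilon_M\to0$, so the right side tends to zero in probability. Finally,
$\Pi_Cz_M\xrightarrow{D}\Pi_CG$ by continuity of $\Pi_C$, and Slutsky's lemma
completes the proof.
\end{proof}

\end{document}
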